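# GREEDY PURSUIT RECOVERS MOST OF A NEARLY LINEAR RANDOM SUPPORT IN INCOHERENT DICTIONARIES OF BOUNDED NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The coherence analysis of Simultaneous Orthogonal Matching Pursuit (S-OMP) stops at about $\sqrt d$ atoms in dimension $d$. In experiments with spikes and sines, however, the algorithm finds most of a random support whose size is comparable with $d$. This paper proves results of that kind for every incoherent dictionary of bounded spectral norm and every number of signals, including one.

For spikes and sines, a random support of size $T$, and noiseless coefficient rows of comparable size, the unmodified algorithm makes at most $1+T^2/d$ mistakes in its $T$ steps, up to logarithmic factors. This count is sharp up to logarithmic factors for the worst such coefficients. An arbitrary perturbation adds a constant multiple of its energy to the bound. For one signal, or with Euclidean selection, we also show that the fraction of mistakes is arbitrarily small when $T$ is a sufficiently small constant multiple of $d$. The main new step controls the span of every small set of wrong atoms, however badly conditioned.

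## 1. INTRODUCTION

Signals lie in $\mathbb C^d$. A *dictionary* is a $d\times N$ matrix $\Phi$ of rank $d$ whose columns $\varphi_j$, the *atoms*, have unit norm. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Given an index set $J$, the matrix $\Phi_J$ holds the atoms in $J$, and $P_J$ projects onto their span. The rows of a coefficient matrix $X$ are denoted $x_j$, and $X_J$ is obtained by setting the rows outside $J$ to zero. The *coherence* is $\mu=\max_{j\ne l}|\varphi_j^*\varphi_l|$.

Throughout, $N\ge3$ and
$$\|\Phi\|^2\le B$$
for a fixed constant $B\ge 1$. In particular, $d\le N\le Bd$. The basic example is *spikes and sines*, the union of the standard and Fourier bases, for which $B=2$ and $\mu=d^{-1/2}$.

We are given $K$ signals, collected in the matrix
$$S=\Phi X+E .$$
The rows of $X$ vanish outside a *support* $\Lambda$ of size $T$, and $E$ is an arbitrary perturbation. S-OMP selects $T$ atoms, one at a time, and projects $S$ onto their span to obtain $A_T$. It scores an atom by a norm $\|\cdot\|_\diamond$ of its $K$ correlations with the residual. The original rule uses $\|y\|_\diamond=K^{-1/2}\|y\|_1$, and the Euclidean rule uses $\|y\|_2$. When $K=1$, both give Orthogonal Matching Pursuit (OMP).

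Let $M$ be the set of indices in $\Lambda$ that are not selected. Then $|M|$ is also the number of wrong selections.

Tropp, Gilbert and Strauss [1] bounded the error of S-OMP under the hypothesis $\mu T<\frac12$. They also reported that, with two signals and spikes and sines in dimension 128, it finds most of a support of size 90.

Later analyses go beyond $\mu T<\frac12$ by adding hypotheses that this experiment lacks. Tropp and Gilbert [2] use independent random atoms. Zhang [3] and Livshitz and Temlyakov [4] use the restricted isometry property, which fails for spikes and sines at order $2\sqrt d$ when $d$ is a square. The average-case bounds in [5, 6] pay for all $2^T$ partial supports, so at large sparsity they need many signals. Schnass [7] assumes decaying coefficients. Convex relaxation is known to succeed on random supports of nearly linear size [8], and of linear size for some dictionaries [9].

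The next two theorems need none of these hypotheses. In both, $\Lambda$ is a uniformly random set of $T\le d$ indices, and the probability refers only to $\Lambda$. The matrices $X$ and $E$ may be chosen afterward.

**Theorem 1** *Fix $0<a\le1$. There is a constant $C=C(a,B)$ such that the following holds with probability at least $1-C/N$. For either selection rule, every $K$, every $E$, and every $X$ with $a\le\|x_j\|_\diamond$ and $\|x_j\|_2\le1$ on $\Lambda$,*
$$|M|+\|S-A_T\|_{\rm F}^2\le C\,\|E\|_{\rm F}^2+\Big(1+\mu^2T+\frac{T^2}{N}\Big)\log^CN .$$

The factor in front of $\|E\|_{\rm F}^2$ depends on neither $K$ nor $T$. For spikes and sines without noise, the fraction of mistakes tends to zero throughout the range $\sqrt d\le T\le d/\log^{C+1}d$. Theorem 12 shows that the term $T^2/N$ is necessary, up to logarithmic factors.

At linear sparsity we have a statement with no logarithmic loss.

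**Theorem 2** *Fix $0<\varepsilon<1$. There are positive constants $c=c(B)$, $p_0=p_0(\varepsilon,B)$ and $T_0=T_0(\varepsilon,B)$ with the following property. Suppose that*
$$\max\{T_0,\ N\mu^2\log N\}\le T\le p_0N .$$
*With probability at least $1-\varepsilon$, for either selection rule, every $K$, every $X$ with $\|x_j\|_2\le1$, and every $E$ with $\|E\|_{\rm F}^2\le c\,\varepsilon^4T$,*
$$\|X_M\|_{\rm F}^2\le\varepsilon T+\sum_{j\in\Lambda}\big(\|x_j\|_2^2-\|x_j\|_\diamond^2\big).$$

The sum vanishes for OMP and for the Euclidean rule. For the original rule, it vanishes when the entries within each row have equal modulus. This includes repeated observations of one signal.

Both theorems concern recovery of most of the support. They do not assert exact recovery, and their constants are not sharp enough to certify the particular experiment in [1].

The main obstacle is that the wrong atoms may be almost linearly dependent. Their span can then contain directions that are invisible in their individual correlations. A union bound over $w$ wrong atoms costs $w\log(N/w)$ in the exponent, which is too much. We instead enclose the wrong atoms in a random set of density $r$, at a cost of $w\log(1/r)$. We then show that the ill-conditioned part of the enclosing set is small.

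This argument is inspired by the counting of small cuts through random contraction [10] and by the container method [11]. Projecting out a few columns to improve a random subdictionary appears, for another purpose, in [12].

Section 2 states the algorithm. Section 3 studies the spans of wrong atoms, and Section 4 proves Theorems 1 and 2. Section 5 treats Gaussian coefficients and gives the lower bound.

## 2. THE ALGORITHM

The procedure is that of [1], with the selection norm left as a parameter.

**Algorithm 3 (S-OMP)**

INPUT: *The signal matrix $S$ and the number of steps $T$.*

OUTPUT: *An index set $J_T$ and the approximation $A_T=P_TS$.*

PROCEDURE: *Begin with $J_0=\emptyset$, $P_0=0$ and $R_0=S$. For $t=1,\dots,T$:*

1. *Choose $\lambda_t\notin J_{t-1}$ to maximize the score $\|\varphi_\lambda^*R_{t-1}\|_\diamond$. Break ties arbitrarily.*
2. *Put $J_t=J_{t-1}\cup\{\lambda_t\}$, $P_t=P_{J_t}$ and $R_t=(I-P_t)S$.*

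Write $M_t=\Lambda\setminus J_t$, so that $M=M_T$. Step $t$ is *wrong* if $\lambda_t\notin\Lambda$. Let $\tau_t$ be the winning score at step $t$. Since $\|\cdot\|_\diamond\le\|\cdot\|_2$ and $\varphi_{\lambda_t}^*R_{t-1}=\varphi_{\lambda_t}^*(P_t-P_{t-1})S$, we have
$$\tau_t^2\le\|(P_t-P_{t-1})S\|_{\rm F}^2=\|R_{t-1}\|_{\rm F}^2-\|R_t\|_{\rm F}^2. \tag{1}$$

## 3. THE SPANS OF WRONG ATOMS

Put $H=\Phi^*\Phi-I$, so that $\|H\|\le B$. Also put
$$p=T/N,\qquad \Delta=1+\mu^2T+T^2/N .$$
An *$r$-sample* of a set keeps each element independently with probability $r$. Unless a set is named, we sample from all $N$ indices. In this section, $C$ depends only on $B$ and may change from line to line.

### 3.1. Sampling estimates

We use two published inequalities. First, independent random matrices with $0\preceq Q_j\preceq\ell I$ satisfy [13, Lemmas 3.4 and 5.8]
$$\mathbb E\operatorname{tr}\exp\Big(\ell^{-1}\sum_jQ_j\Big)\le\operatorname{tr}\exp\Big((\mathrm e-1)\,\ell^{-1}\sum_j\mathbb EQ_j\Big). \tag{2}$$

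The second is Talagrand's inequality for control by several points [14, Thm. 3.1.1]. Let $\mathcal G$ have probability at least $\frac12$ in a product space, and let $q\ge2$ be an integer. Except with probability $2^qq^{-n}$, a random point differs in fewer than $n$ coordinates from all of $q$ suitably chosen points of $\mathcal G$.

**Lemma 4** *Let $f$ be a nonnegative, increasing, subadditive set function, and let $Y$ be an $r$-sample of a fixed set. Except with probability $2^qq^{-n}$, there is a set $D$ with $|D|\le n$ and $f(Y\setminus D)\le2q\,\mathbb Ef(Y)$.*

**Proof.** Take $\mathcal G=\{f\le2\,\mathbb Ef\}$. Outside the exceptional coordinates, $Y$ is covered by $q$ members of $\mathcal G$. □

Define $\sigma^2(Y)=\max_l\sum_{j\in Y}|H_{lj}|^2$. For an $r$-sample $Y$, the scalar case of (2) gives
$$\mathbb E\exp\big(\sigma^2(Y)/\mu^2\big)\le N\exp\big(2B^2r/\mu^2\big). \tag{3}$$
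(If $\mu=0$, then $\sigma=0$ and this estimate is not needed.) The next two lemmas use standard symmetrization and decoupling arguments; compare [8, 15].

**Lemma 5** *Let $Y$ be an $r$-sample of a fixed set of indices.*

*(a) For a fixed subspace $U$ of dimension $k$,*
$$\mathbb E\sup_{u\in U,\ \|u\|_2\le1}\|\Phi_Y^*u\|_1\le Cr\sqrt N+C\sqrt{rk}.$$

*(b) For $1\le n\le N$, with the supremum over $n$-sparse vectors $z$ satisfying $\|z\|_2\le1$,*
$$\mathbb E\sup_z\|(Hz)_Y\|_1\le Cr\sqrt N+C\sqrt{n\log(2N/n)\,(r+\mu^2\log N)} .$$

**Proof.** Let $g$ have independent random signs on $Y$ and zeros elsewhere. Apply symmetrization and contraction [16, Thm. 4.12] to real and imaginary parts. For every bounded set $\mathcal V\subset\mathbb C^N$, this gives
$$\mathbb E\sup_{v\in\mathcal V}\|v_Y\|_1\le2r\sup_{v\in\mathcal V}\|v\|_1+8\,\mathbb E\sup_{v\in\mathcal V}|g^*v| .$$
In both cases, $\|v\|_1\le B\sqrt N$.

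For (a), the last supremum equals $\|P_U\Phi g\|_2$, whose second moment is at most $rBk$.

For (b), it is the Euclidean norm of the $n$ largest entries of $Hg$. Given $Y$, each entry is a Rademacher sum, and $\mathbb E\exp(|(Hg)_l|^2/4\sigma^2(Y))\le\sqrt2$. By Jensen's inequality, the conditional second moment of the supremum is at most $4n\sigma^2(Y)\log(2N/n)$. Finally, (3) implies $\mathbb E\sigma^2(Y)\le2B^2r+\mu^2\log N$. □

Let $k(Y)$ count the eigenvalues of $\Phi_Y^*\Phi_Y$ below $\frac34$, and define
$$\xi(r)=\exp\big(-1/(1024B^2r)\big).$$

**Lemma 6** *Let $Y$ be an $r$-sample, where $\mu^2\log N\le r\le\frac12$. There is an event $\mathcal H$ of probability at least $1-1/N$ such that $\mathbb E[k(Y)\mathbf 1_{\mathcal H}]\le2N\xi(r)$.*

**Proof.** Put $\ell=4B^2r$ and $\mathcal H=\{\sigma^2(Y)\le\ell\}$. The probability estimate follows from (3).

Split $Y$ into $Y_1$ and $Y_2$ by fair coins, and pad all submatrices of $H$ with zeros to size $N\times N$. Since $H$ has zero diagonal, $H_{YY}/4$ is the average of $H_{Y_1Y_2}$ over the coins. The function $F(Q)=\operatorname{tr}\exp(QQ^*/\ell)$ is convex, being a positive combination of powers of Schatten norms. Therefore
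$$\mathbb E\big[F(H_{YY}/4)\mathbf 1_{\mathcal H}\big]\le\mathbb E\big[F(H_{Y_1Y_2})\mathbf 1\{\sigma^2(Y_1)\le\ell\}\big].$$

Fix $Y_1$ with $\sigma^2(Y_1)\le\ell$. Then $Y_2$ is a sample of the complement of $Y_1$, with rate at most $r$. So $H_{Y_1Y_2}H_{Y_1Y_2}^*$ is a sum of independent positive matrices of norm at most $\ell$, and its mean is at most $(\ell/4)I$. By (2), the right side is at most $2N$. Each eigenvalue counted by $k(Y)$ contributes at least $\exp(1/(256\ell))=1/\xi(r)$ to $F(H_{YY}/4)$. □

### 3.2. Nearly linear sparsity

Call $Z\subset Y$ a *container* for $Y$ if
$$\|z_{Y\setminus Z}\|_2^2\le2\,\|\Phi z\|_2^2\quad\text{for every $z$ supported on $Y$.}$$
Thus a container holds nearly all the weight of any approximate dependency among the atoms of $Y$. The set $Y$ itself is always a container.

**Lemma 7** *Let $r=1/(2048B^2\log N)$, and assume that $\mu^2\log N\le r$ and $N\ge24$. Let $Z_0$ be a fixed nonempty set and $Y_0$ an $r$-sample. With probability at least $\frac12$, the set $Z_0\cup Y_0$ has a container of size at most $8|Z_0|$.*

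**Proof.** Put $\ell=1/(8\log N)$, so that $rB\le\ell/2$. Begin with $Z=Z_0$. While some unexamined index $j\notin Z_0$ has $\|P_Z\varphi_j\|_2^2>\ell$, examine the first such index, and add it to $Z$ if it lies in $Y_0$.

Suppose that $n$ indices have been examined when the process stops. The span only grows, so
$$n\ell\le\|P_Z\Phi\|_{\rm F}^2\le B|Z| .$$
Each examination adds an index with conditional probability $r$. Hence
$$\mathbb E|Z|=|Z_0|+r\,\mathbb En\le|Z_0|+\tfrac12\,\mathbb E|Z| .$$
By Markov's inequality, $|Z|\le8|Z_0|$ with probability at least $\frac34$.

Given the history of the process, the unexamined indices still belong to $Y_0$ independently with probability $r$. Each one outside $Z_0$ has $\|P_Z\varphi_j\|_2^2\le\ell$. By (2),
$$\mathbb P\big\{\|P_Z\Phi_{Y_0\setminus Z}\|^2>\tfrac14\big\}\le3N\mathrm e^{-1/(4\ell)}=3/N .$$
Lemma 6 shows that $k(Y_0)=0$ except with probability $3/N$. When all three conclusions hold, every $z$ supported on $Z_0\cup Y_0$ satisfies
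$$\|\Phi z\|_2^2\ge\|(I-P_Z)\Phi z_{Y_0\setminus Z}\|_2^2\ge\big(\tfrac34-\tfrac14\big)\|z_{Y_0\setminus Z}\|_2^2 . \qquad\square$$

The number $(Hz)_j=\varphi_j^*\Phi z-z_j$ is the difference between a correlation and a coefficient. The next result says that these differences are small on most of $\Lambda$. The bound involves $\|\Phi z\|_2$, so it remains useful when $z$ is enormous.

**Proposition 8** *Fix $0<\eta<1$, and let $m=\Delta\log^{C_0}N$ for a sufficiently large $C_0=C_0(\eta,B)$. The following holds with probability at least $1-C/N$. For every set $W$ of at most $T$ indices outside $\Lambda$, there is a set $D\subset\Lambda$ with $|D|\le\eta\max\{|W|,m\}$ such that*
$$\|(Hz)_{\Lambda\setminus D}\|_1\le\sqrt m\,\|\Phi z\|_2\quad\text{for every $z$ supported on $\Lambda\cup W$.} \tag{4}$$

**Proof.** Let $r$ be as in Lemma 7. We may assume $N\ge24$. If $\eta m\ge T$, take $D=\Lambda$. Otherwise, provided that $C_0$ is large, we have $T\ge\log^2N$, $2p\le r$ and $\mu^2\log N\le r$.

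It suffices to prove the statement when $\Lambda$ is a $2p$-sample. Indeed, such a sample has between $T$ and $3T$ elements except with probability $C/N$, and the conclusion passes to a uniformly chosen subset of size $T$. To see this, apply it to the part of $W$ outside the sample, and intersect $D$ with the subset.

Apply Lemma 5(b), and then Lemma 4 with $q=2$ and $n=\log_2N$. The $n$ exceptional indices contribute at most $B\sqrt n\,\|z\|_2$. Thus, except with probability $C/N$,
$$|\Lambda|\le3T\quad\text{and}\quad\|(Hz)_\Lambda\|_1\le\beta_1\|z\|_2\ \text{ for all $4T$-sparse $z$}, \tag{5}$$
where $\beta_1=C\sqrt\Delta\log N$. Fix $w\le T$. Let $\mathcal B_w$ be the event that (5) holds but the conclusion fails for some $W$ of size $w$. On this event, choose such a set $W=W(\Lambda)$.

*An unlikely event.* Draw an independent $r$-sample $Y_0$, and put $Y=\Lambda\cup Y_0$. Let $Z$ be a smallest container for $Y$, chosen by a rule that depends only on $Y$. Given $Y$, the set $\Lambda$ is a sample of $Y$ with rate at most $2p/r$. Define
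$$f(F)=\sqrt{|F\cap Z|}+\sup\big\{\|\Phi_F^*u\|_1:\ u\in\operatorname{range}\Phi_Z,\ \|u\|_2\le1\big\}.$$
This function is increasing and subadditive. If $|Z|\le32T$, Lemma 5(a) gives $\mathbb E[f(\Lambda)\mid Y]\le C\sqrt\Delta/r$. With this constant $C$, set
$$q=\big\lceil(\mathrm e^2/r)^{2/\eta}\big\rceil,\qquad n=\tfrac\eta2\max\{w,m\},\qquad\beta_2=2Cq\sqrt\Delta/r .$$
Let $\mathcal F$ be the event that $|Z|\le32T$ and that no set $D_0$ of size at most $n$ satisfies $f(\Lambda\setminus D_0)\le\beta_2$. By Lemma 4,
$$\mathbb P(\mathcal F)\le2^qq^{-n}.$$
Since $q$ is bounded by a power of $\log N$, we may take $C_0$ so large that
$$m\ge q+2\log N,\qquad\beta_2^2\le\eta m/2,\qquad\sqrt2\,\beta_1+(1+\sqrt{2B})\beta_2\le\sqrt m .$$

*Failure forces this event.* Suppose that $\mathcal B_w$ holds, $W\subset Y_0$ and $|Z|\le32T$. We claim that $\mathcal F$ holds. If it does not, take a set $D_0$ as above and put $D=\Lambda\cap(D_0\cup Z)$. Then
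$$|D|\le n+\beta_2^2\le\eta\max\{w,m\}.$$
For $z$ supported on $\Lambda\cup W\subset Y$, the container property gives
$$\|z_{Y\setminus Z}\|_2\le\sqrt2\,\|\Phi z\|_2,\qquad\|\Phi z_Z\|_2\le(1+\sqrt{2B})\|\Phi z\|_2 .$$
For $j\notin Z$, we have $(Hz)_j=(Hz_{Y\setminus Z})_j+\varphi_j^*\Phi z_Z$. Sum the absolute values over $\Lambda\setminus D$, using (5) for the first term and $f(\Lambda\setminus D_0)\le\beta_2$ for the second. We obtain (4), contrary to the choice of $W$.

*Comparison of probabilities.* Fix $\Lambda$ in $\mathcal B_w$. The event $W\subset Y_0$ has probability $r^w$. Conditioned on it, $Y$ is distributed as the union of $\Lambda\cup W$ and a fresh $r$-sample. By Lemma 7, we then have $|Z|\le32T$ with probability at least $\frac12$. Therefore
$$\mathbb P(\mathcal B_w)\le2r^{-w}\,\mathbb P(\mathcal F)\le2^{q+1}\mathrm e^{-2m}\le2/N^2 .$$
Sum over $w$. □

### 3.3. Linear sparsity

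To avoid the logarithms, we replace the container by a subspace.

**Proposition 9** *Fix $0<\eta<1$. There are $p_0,T_0>0$, depending only on $\eta$ and $B$, with the following property. Suppose that $\max\{T_0,N\mu^2\log N\}\le T\le p_0N$. With probability at least $1-\eta$, for every set $J$ with $|J|\le T$ and every $z$ supported on $J$,*
$$\|(Hz)_\Lambda\|_1\le\eta\sqrt T\,\|z\|_2,\qquad\|\Phi_{\Lambda\setminus J}^*\Phi z\|_1\le\eta\sqrt T\,\|\Phi z\|_2 . \tag{6}$$

**Proof.** We choose $r$ small in terms of $\eta$ and $B$, write $\xi=\xi(r)$, take $p_0=\min\{r,\xi\}$, and finally choose $T_0$ large. As before, we may let $\Lambda$ be a $2p$-sample.

Since $\mu^2\log N\le p\le r$, the bound in Lemma 5(b) for $3rN$-sparse vectors is at most $C\sqrt{Tr\log(1/r)}$. For small $r$, Markov's inequality shows that, with probability at least $1-\eta/2$,
$$T\le|\Lambda|\le3T\quad\text{and}\quad\|(Hz)_\Lambda\|_1\le\tfrac\eta8\sqrt T\,\|z\|_2\ \text{ for all $3rN$-sparse $z$}. \tag{7}$$
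This proves the first inequality in (6). Let $\mathcal B$ be the event that (7) holds and the second inequality fails. On $\mathcal B$, choose $J$ with $|J|\le T$ and a unit vector $u\in\operatorname{range}\Phi_J$ such that $\|\Phi_{\Lambda\setminus J}^*u\|_1>\eta\sqrt T$.

Draw an $r$-sample $Y$ independently of $\Lambda$. Let $U$ be the span of the eigenvectors of $\Phi_Y\Phi_Y^*$ with eigenvalues in $(0,\frac34)$, and put
$$f(F)=\sup\{\|\Phi_F^*v\|_1:v\in U,\ \|v\|_2\le1\}.$$
Let $\mathcal F$ be the event that $\dim U\le17\xi N$ and $f(\Lambda)>\eta\sqrt T/2$.

When $\dim U\le17\xi N$, Lemma 5(a) gives $\mathbb E[f(\Lambda)\mid Y]\le C\sqrt{\xi T}$. Apply Lemma 4 with $q=\lceil\xi^{-1/4}\rceil$ and $n=\eta^2T/(16B)$. Any $n$ indices contribute at most $\sqrt{nB}=\eta\sqrt T/4$ to $f$. For small $r$, we also have $2qC\sqrt\xi\le\eta/4$. Hence $\mathbb P(\mathcal F)\le2^qq^{-n}$.

Now fix $\Lambda$ in $\mathcal B$, and condition on $J\subset Y$. This event has probability at least $r^T$, and we may write $Y=J\cup Y_0$ for a fresh $r$-sample $Y_0$. By Lemma 6 and the inequalities of Markov and Chebyshev, with probability at least $\frac12$,
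$$|Y_0|\le2rN,\qquad|Y_0\cap\Lambda|\le24rT,\qquad k(Y_0)\le16\xi N .$$
In that case $|Y|\le3rN$, and eigenvalue interlacing gives $\dim U\le k(Y_0)+T\le17\xi N$.

The spectral decomposition of $\Phi_Y\Phi_Y^*$ gives $u=v+\Phi z$, where $v\in U$, $\|v\|_2\le1$, and $z$ is supported on $Y$ with $\|z\|_2\le2$. For $j\notin Y$, we have $\varphi_j^*\Phi z=(Hz)_j$. The remaining indices of $\Lambda\setminus J$ lie in $Y_0\cap\Lambda$. Consequently,
$$\eta\sqrt T<f(\Lambda)+\tfrac\eta4\sqrt T+\sqrt{24BrT}.$$
For small $r$, this implies $\mathcal F$. We conclude that
$$\mathbb P(\mathcal B)\le2r^{-T}2^qq^{-n}\le2^{q+1}\exp\Big(T\log\frac1r-\frac{\eta^2T}{Cr}\Big).$$
The right side is at most $2^{q+1}\mathrm e^{-T}$ when $r$ is small. This is at most $\eta/2$ when $T_0$ is large. □

Inequalities (4) and (6) extend to several signals at no cost in $K$. Given an $N\times K$ matrix $\Gamma$, apply them to $z=\Gamma g$, where $g$ is a standard complex Gaussian vector, and take expectations. Since $\mathbb E|yg|=\frac{\sqrt\pi}2\|y\|_2$ for a row vector $y$, (4) becomes
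$$\sum_{j\in\Lambda\setminus D}\|(H\Gamma)_j\|_2\le2\sqrt m\,\|\Phi\Gamma\|_{\rm F}\quad\text{for $\Gamma$ supported on $\Lambda\cup W$.} \tag{8}$$
Both parts of (6) extend in the same way, with a factor of 2.

## 4. PROOF OF CORRECTNESS

We first prove a statement that allows arbitrarily small rows.

**Theorem 10** *Fix $\kappa\ge1$ and $0<\gamma<1$. There is a constant $C=C(B,\kappa,\gamma)$ such that the following holds with probability at least $1-C/N$. For either selection rule, every $K$, every $E$, and every $X$ whose rows satisfy $\|x_j\|_2\le\min\{1,\kappa\|x_j\|_\diamond\}$,*
$$\|X_M\|_{\rm F}^2\le C\big(\|E\|_{\rm F}^2+\Delta\log^CN\big)^{1-\gamma}|M|^\gamma .$$

**Proof.** Assume the conclusion of Proposition 8, with $\eta$ to be chosen below. The constants $C_1$ and $C_2$ will depend only on $B$ and $\kappa$. Put
$$L=\lceil\log_2(T+2)\rceil,\qquad V=\|E\|_{\rm F}^2+L^2m .$$
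Fix a time $t$. Let $D$ be the exceptional set for $W=J_t\setminus\Lambda$, and let $X'=X_{\Lambda\setminus D}$. Inner products of matrices below are Frobenius inner products.

*Wrong steps capture little energy.* For $s<t$, let $\Pi$ be the sum of the projectors $P_u-P_{u-1}$ over the wrong steps $u\in(s,t]$. For each such step, write
$$(P_u-P_{u-1})\Phi X'=\Phi\Gamma_u ,$$
with $\Gamma_u$ supported on $J_u$. The columns of this matrix are orthogonal to the atoms in $J_{u-1}$. Also, $M_{u-1}=M_u$, and $\Gamma_u$ vanishes on $M_u$. Thus
$$\|\Pi\Phi X'\|_{\rm F}^2=\sum_u\langle H\Gamma_u,X'_{M_u}\rangle . \tag{9}$$

We estimate this triangular sum by the Rademacher–Menshov decomposition. Give each $j\in\Lambda$ its selection time, or the time $T+1$ if it is never selected. The sum runs over the pairs $(u,j)$ in which $u$ precedes the time of $j$. Sort these pairs into $L$ classes according to the highest binary digit where the two times differ.

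Each class is a union of rectangles $I_i\times F_i$, where the sets of steps $I_i$ are disjoint and the sets of indices $F_i$ are disjoint. With independent random signs $\epsilon_i$, its contribution to (9) equals
$$\mathbb E\Big\langle H\sum_i\epsilon_i\sum_{u\in I_i}\Gamma_u,\ \sum_i\epsilon_iX'_{F_i}\Big\rangle .$$
The second matrix is supported on $\Lambda\setminus D$, and its rows have norm at most one. The matrices $\Phi\Gamma_u$ are mutually orthogonal. So (8) bounds the contribution by $2\sqrt m\,\|\Pi\Phi X'\|_{\rm F}$. It follows that $\|\Pi\Phi X'\|_{\rm F}\le2L\sqrt m$. Since $\Pi$ annihilates the atoms in $J_s$, inequality (1) yields
$$\sum_{\text{wrong }u\in(s,t]}\tau_u^2\le\|\Pi S\|_{\rm F}^2\le C_1\big(V+\|X_{D\cap M_s}\|_{\rm F}^2\big). \tag{10}$$

*A low score forces the remaining rows to be small.* Let $u<t$. Apply (8) to a matrix $\Gamma$ supported on $J_u$ with $\Phi\Gamma=P_u\Phi X'_{M_u}$, and pair $H\Gamma$ with $X'_{M_u}$. Then do the same for $\Gamma=(HX'_{M_u})_\Lambda$. The results are
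$$\|P_u\Phi X'_{M_u}\|_{\rm F}\le2\sqrt m,\qquad\|(HX'_{M_u})_\Lambda\|_{\rm F}\le2\sqrt{Bm}.$$
For $j\in M_u\setminus D$, we have $\varphi_j^*R_u=x_j+b_j+e_j$, where
$$b_j=(HX'_{M_u})_j+\varphi_j^*\big[(I-P_u)E-P_u\Phi X'_{M_u}\big],\qquad e_j=\varphi_j^*(I-P_u)\Phi X_{D\cap M_u}.$$
The preceding bounds give $\sum_j\|b_j\|_2^2\le C_1V$. The matrix $(I-P_u)\Phi X_{D\cap M_u}$ has a representation supported on $J_u\cup D$, so (8) gives
$$\sum_j\|e_j\|_2\le2\sqrt{Bm}\,\|X_{D\cap M_u}\|_{\rm F}.$$
The score of $j$ at step $u+1$ is at most $\tau_{u+1}$. Therefore
$$\|x_j\|_2\le\min\big\{1,\ \kappa(\tau_{u+1}+\|b_j\|_2+\|e_j\|_2)\big\},$$
and hence $\|x_j\|_2^2\le3\kappa^2(\tau_{u+1}^2+\|b_j\|_2^2)+3\kappa\|e_j\|_2$. Summing, we find that every $F\subset M_u$ satisfies
$$\|X_F\|_{\rm F}^2\le\|X_{D\cap M_u}\|_{\rm F}^2+C_1\Big(|F|\,\tau_{u+1}^2+V+\sqrt V\,\|X_{D\cap M_u}\|_{\rm F}\Big). \tag{11}$$

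*Doubling the number of mistakes.* Put $w_i=2^i\lceil V\rceil$. If $|M|<w_1$, the theorem follows from $\|X_M\|_{\rm F}^2\le|M|\le4V$. Otherwise, whenever $w_i\le|M|$, let $t_i$ be the time of the $w_i$-th wrong step, and define
$$G_i=\max\big\{\|X_F\|_{\rm F}^2:\ F\subset M_{t_i},\ |F|\le2\eta w_i\big\}.$$
Note that $G_0\le4V$.

For $i\ge1$, use the estimates above with $s=t_{i-1}$ and $t=t_i$. The exceptional set has size at most $\eta w_i=2\eta w_{i-1}$, so $\|X_{D\cap M_s}\|_{\rm F}^2\le G_{i-1}$. There are $w_i/2$ wrong steps in $(s,t]$. By (10), one of them has squared score at most $2C_1(V+G_{i-1})/w_i$. Apply (11) just before that step. For every $F\subset M_{t_i}$, we obtain
$$\|X_F\|_{\rm F}^2\le G_{i-1}+C_2\Big(\frac{|F|}{w_i}(V+G_{i-1})+V+\sqrt{VG_{i-1}}\Big). \tag{12}$$

Choose $\eta$ so that $2C_2\eta\le(2^\gamma-1)/2$. By the arithmetic–geometric mean inequality, (12) gives $G_i\le2^\gamma G_{i-1}+CV$. Thus $G_i\le C2^{\gamma i}V$.

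Finally, take the largest $i$ with $w_i\le|M|$, and use (12) with $F=M$. Since $|M|<2w_i$ and $2^i\le|M|/V$, we reach $\|X_M\|_{\rm F}^2\le CV^{1-\gamma}|M|^\gamma$. □

**Proof of Theorem 1.** Take $\kappa=1/a$ and $\gamma=\frac12$, and keep the notation $V$. Then
$$a^2|M|\le\|X_M\|_{\rm F}^2\le C\sqrt{V|M|},$$
so $|M|\le CV$. Moreover,
$$\|S-A_T\|_{\rm F}=\|(I-P_T)(E+\Phi X_M)\|_{\rm F}\le\|E\|_{\rm F}+\sqrt{B|M|}. \qquad\square$$

**Proof of Theorem 2.** Assume (6), in its matrix form, and suppose that $\|E\|_{\rm F}\le\eta\sqrt T$. Here $C$ depends only on $B$.

For every $t\le T$, the second part of (6) gives $\|P_t\Phi X_{M_t}\|_{\rm F}\le2\eta\sqrt T$. Therefore $\|R_t-\Phi X_{M_t}\|_{\rm F}\le3\eta\sqrt T$. The first part gives $\sum_{j\in\Lambda}\|(HX_{M_t})_j\|_2\le2\eta T$. Together, these imply
$$\big|\,\|R_t\|_{\rm F}^2-\|X_{M_t}\|_{\rm F}^2\big|\le C\eta T,\qquad\sum_{j\in M_t}\|\varphi_j^*R_t-x_j\|_2\le C\eta T . \tag{13}$$

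Arrange the numbers $\|x_j\|_\diamond$ as $a_1\ge\dots\ge a_T$, and put $n=\lceil\sqrt\eta\,T\rceil$. If $t+n\le T$, at least $n$ of the $t+n$ largest rows belong to $M_t$. By (13), one of these has score at least $a_{t+n}-C\sqrt\eta$. Hence $\tau_{t+1}^2\ge a_{t+n}^2-C\sqrt\eta$. Summing (1) gives
$$\|R_0\|_{\rm F}^2-\|R_T\|_{\rm F}^2\ge\sum_j\|x_j\|_\diamond^2-C\sqrt\eta\,T .$$
By (13), the left side is at most $\|X\|_{\rm F}^2-\|X_M\|_{\rm F}^2+C\eta T$. Take $\eta$ to be a small multiple of $\varepsilon^2$. □

## 5. SPIKES AND SINES

The second experiment in [1] uses a common support, independent normal coefficients and no noise. It plots the normalized Hamming distance $|M|/T$. Our theorems bound this quantity.

**Corollary 11** *Let $\Phi$ be the spikes and sines dictionary, and let $\sqrt d\le T\le d$. Fix $K\ge1$. Choose $\Lambda$ uniformly, give $X$ independent standard normal entries on $\Lambda$, and let $E=0$.*

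*(a) Fix $0<\theta<K/(K+2)$. There is a constant $C=C(K,\theta)$ such that, for either selection rule, with probability at least $1-C/d$,*
$$\frac{|M|}T\le\Big(\frac{T\log^Cd}{d}\Big)^\theta .$$

*(b) Assume that $K=1$ or that the Euclidean rule is used. For each $0<\varepsilon<1$, there is $p_1=p_1(\varepsilon,K)>0$ such that $|M|\le\varepsilon T$ with probability at least $1-\varepsilon$, whenever $T\le p_1d$ and $d$ is sufficiently large.*

**Proof.** A row has norm at most $s$ with probability $O(s^K)$. Apply Chernoff's bound for each possible size of a set $F\subset\Lambda$. Except with probability $C/d$, we obtain
$$\|X_F\|_{\rm F}^2\ge c\,T\,(|F|/T)^{1+2/K}\quad\text{whenever }|F|\ge\log^2d . \tag{14}$$
With the same probability, every row has squared norm at most $C\log d$.

For (a), there is nothing to prove if $|M|<\log^2d$. Otherwise, put $h=|M|/T$. Rescale the input, and apply Theorem 10 with $\kappa=\sqrt K$. Combined with (14), it gives
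$$h^{1+2/K-\gamma}\le(T/d)^{1-\gamma}\log^Cd .$$
Choose $\gamma$ so that $(1-\gamma)/(1+2/K-\gamma)=\theta$.

For (b), estimate (14) shows that any $\varepsilon T$ rows have energy at least $\varepsilon_1T$, where $0<\varepsilon_1\le\varepsilon$ depends only on $\varepsilon$ and $K$. For fixed $b\ge1$, the rows of norm greater than $b$ have energy at most $C\mathrm e^{-b^2/4}T$, with probability tending to one. Move these rows into the perturbation, divide the input by $b$, and apply Theorem 2 with accuracy $\varepsilon_1/(2b^2)$. If $b$ is large, the hypothesis on the perturbation holds, and the moved rows have energy below $\varepsilon_1T/2$. The total missed energy is then below $\varepsilon_1T$, so $|M|\le\varepsilon T$. □

We have not proved part (b) for the original $\ell_1$ rule with $K\ge2$. For that rule, our guarantee of a vanishing Hamming distance stops at $T=d/\log^{O(1)}d$.

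The last result shows that Theorem 1 counts the mistakes correctly, up to logarithmic factors.

**Theorem 12** *Let $\Phi$ be the spikes and sines dictionary, and let $\Lambda$ be a uniformly random support with $\sqrt d\le T\le d/2$. With probability tending to one as $d\to\infty$, there is a vector $x$ supported on $\Lambda$, with $\frac13\le|x_j|\le1$ there, such that the first*
$$w=\big\lfloor T^2/(d\log^5d)\big\rfloor$$
*steps of OMP on $\Phi x$ are all wrong.*

**Proof.** Assume $w\ge1$, and put $L=\log d$. Condition on the spikes in $\Lambda$. The sines in $\Lambda$ then form a uniformly random set of a given size, which is at least $T/3$ with high probability. Let $W=\{\omega_1,\dots,\omega_w\}$ be the first $w$ spikes outside $\Lambda$, and put $Q=\Phi_W^*\Phi_\Lambda$. Then $\|Q\|\le1$, and each nonzero column of $Q$ has squared norm $w/d$.

The matrix Chernoff bound for sampling without replacement [17, Thm. 2.2] shows that
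$$QQ^*\succeq\frac T{6d}\,I$$
except with probability $w\,\mathrm e^{-T/(24w)}$.

For $j\notin W$, let $h_j$ be row $j$ of $H$ restricted to $\Lambda$. If $j$ is a sine, then $Qh_j^*=0$. If $j$ is a spike, each entry of $Qh_j^*$ is $1/d$ times the sum of a nontrivial character over the sampled frequencies. By Hoeffding's inequality for sampling without replacement, with high probability
$$\|Qh_j^*\|_2\le C\sqrt{wL/d}\quad\text{for all }j\notin W.$$

Fix a support with these properties. Let $g$ be a vector of independent signs on $\Lambda$. With further independent signs $\epsilon_i$, put $y_i=\epsilon_iL(2-i/w)$ for $1\le i\le w$. Define
$$v=Q^*(QQ^*)^{-1}(y-Qg),\qquad x=g+v .$$
Then $\Phi_W^*\Phi x=y$.

For a fixed row vector $h$, the number $hv$ is a Rademacher sum whose coefficients have Euclidean norm at most $CL(d/T)\|Qh^*\|_2$. Apply Hoeffding's inequality to the coordinate vectors and to the vectors $h_j$. With high probability, all the numbers $|v_j|$ and $|h_jv|$ are at most
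$$CL^2\sqrt{wd}/T\le CL^{-1/2}\le\tfrac12 .$$
The same inequality shows that, with high probability, for all $j\notin W$ and $t\le w$,
$$|h_jg|\le C\sqrt L,\qquad\Big|\sum_{i\le t}y_i\,\varphi_j^*\varphi_{\omega_i}\Big|\le CL\sqrt{wL/d}\le1 .$$

Fix signs that satisfy all these bounds. Suppose that OMP has chosen $\omega_1,\dots,\omega_t$, where $t<w$. These spikes are orthonormal, so the residual is $\Phi x-\sum_{i\le t}y_i\varphi_{\omega_i}$. Every atom outside $W$ has score at most $C\sqrt L$. The remaining atoms of $W$ have scores $|y_{t+1}|>\dots>|y_w|=L$. For large $d$, the next choice is therefore $\omega_{t+1}$.

Finally, $\frac12\le|x_j|\le\frac32$ on $\Lambda$. Multiply $x$ by $\frac23$. □

Taking $K$ copies of this signal, each scaled by $K^{-1/2}$, gives the same lower bound for S-OMP with either rule. The coefficients in this example depend on the support, so it leaves open whether Gaussian coefficients lead to fewer mistakes.
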